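# A Worst-Case Fourth-Root Law for Token-Level Generalization at Typical Mask Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level compression bounds control next-token prediction on training contexts with a gap of order $\sqrt c$, where $c$ is the description length of the model per training token. Editing a sequence in place, as in antibody design, uses context on both sides and corresponds to masked prediction. We determine how much of the guarantee survives. Documents are IID with arbitrary internal dependence, the vocabulary has size $V$, losses lie in $[0,1]$, and the mask rate is fixed before the model is selected. Averaged over a set $A$ of mask rates, the expected gap is at most $(c\log V/(2|A|))^{1/4}$. Our main result is a matching lower bound. For every closed interval $A\subset(0,1)$, sufficiently large document length $L$, and at most $e^{\sqrt L}$ documents, we construct one source that attains this bound, capped at one, within an absolute factor at every rate in $A$. The factor tends to one as $V$ grows and the bound shrinks. In the same setting we find the optimal exponents for how far training loss can fall below Bayes risk: $c^{1/3}$ for Top-1 error and $c^{1/2}$ for log loss.

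## 1 Introduction

Compression bounds became informative for deployed language models when Lotfi et al. [1] changed the unit of data from documents to tokens. Their theorem holds each training context fixed, redraws the next token from the data distribution, and compares the resulting risk with the training loss. For a model described by $K$ nats, $m$ training tokens and a loss of range one, the difference is at most about $\sqrt{c/2}$, where $c=K/m$. The tokens may depend on each other in any way.

That work identifies antibody design as a task where this risk is natural, because mutations are proposed at chosen positions of known sequences. A mutation, however, keeps the residues on both sides of the position. The corresponding learning problem is masked prediction [2], in which a fixed fraction of tokens is hidden and predicted from the rest. The contexts are then no longer nested, and the martingale argument does not apply.

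There is reason to hope that the conclusion survives. The obvious counterexamples are erasure codes whose decoding threshold sits at the chosen mask rate, and they are defeated by changing the rate. Moreover, the pinning lemma [3, 4] says that, for every source and most rates, a typical pair of masked tokens is nearly independent given the visible ones. One might therefore expect a $\sqrt c$ bound at a typical rate.

We show that this expectation is false and find the correct bound. Our contributions are as follows.

- In Section 4, we prove a token-level bound of order $(c\log V)^{1/4}$ that holds for every source, on average over the mask rate.
- In Section 5, we construct sources of long documents that attain this bound throughout any prescribed closed interval of rates in $(0,1)$. The leading constant is sharp in the limit of large vocabularies and small gaps.
- We obtain matching bounds for two further measures of overfitting, shown in Table 1. All three lower bounds come from one construction, which prescribes how the prediction of a masked token improves as more context becomes visible.

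| Quantity | Left-to-right upper bound | Masked, averaged over the rate |
|---|---|---|
| Resampled risk minus training risk | $(c/2)^{1/2}$ | $(c\log V/2)^{1/4}$ |
| Bayes error minus training Top-1 error | $(c/2)^{1/2}$ | $(2c)^{1/3}$ |
| Bayes log loss minus training log loss | $c$ | $(2c\log V)^{1/2}$ |

**Table 1: Masking changes all three exponents.** For small $c$ and long documents, each entry in the last column is optimal up to an absolute factor. The constant in the last row is optimal as $c\to0$. The constant in the first row is optimal as $V\to\infty$ and $c\log V\to0$.

## 2 Related Work

**Compression bounds for language models.** Document-level bounds appear in [5] and token-level bounds in [1]. Finzi et al. [6] sharpen the latter with an empirical Freedman inequality, and Qiu et al. [7] tighten them further with shorter codes. These results concern left-to-right prediction. For a fixed vocabulary and loss range, the token-level gaps are $O(\sqrt c)$. Our lower bound shows that no bound of that order extends to masked prediction for all sources.

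**Theory of masked prediction.** Recent learning guarantees for masked diffusion assume latent structure [8] or conditional mixing [9]. Other work asks what masked conditionals determine about the joint distribution [10], or how well they compress it [11]. We study the risk on training contexts, with no assumption on the dependence within a document. We know of no earlier determination of its worst case at a typical mask rate.

**Pinning and entropy curves.** Our upper bound uses the mutual information approach to generalization [12, 13]. It also uses the monotonicity of average conditional entropies [14], which underlies the pinning lemma [3, 4], and the chain rule in the form known to coding theorists as the area theorem [15]. Entropy curves and examples built from codes have been used to study parallel sampling [16, 17]. The closest lower bound in spirit is that of Jain, Koehler and Risteski [18], who use spin glasses to show that pinning bounds on average pairwise covariance are tight. We need a stronger effect: one short message must bias a constant fraction of the masked tokens, at every rate.

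**Layered codes.** Our sources adapt superposition coding [19]. We build them by conditioning on random hashes, following Yassaee, Aref and Gohari [20], and analyze them with Slepian–Wolf decoding [21] and leftover hashing [22].

## 3 Background

**Documents and masks.** A *source* is a distribution $P$ on $\mathcal V^L$, where $|\mathcal V|=V\ge2$. The training set consists of $n$ independent documents $X^1,\dots,X^n\sim P$, containing $m=nL$ tokens. A *query at mask rate $\rho$* is a pair $(S,i)$, independent of the data. The target $i$ is uniform on $[L]$, and each other position belongs to the visible set $S$ independently with probability $1-\rho$. Logarithms are natural, $|A|$ is the Lebesgue measure of a set of reals, and $\mathrm{TV}$ is total variation distance.

**Token-level risk.** A hypothesis $h$ assigns a loss $\ell_h(v;x_S,S,i)$ to each possible value $v$ of the target. Its training risk and resampled risk are

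$$
\hat R_\rho(h)=\frac1n\sum_{d=1}^n\mathbb E_{S,i}\,\ell_h(X^d_i;X^d_S,S,i),
$$

$$
R_\rho(h)=\frac1n\sum_{d=1}^n\mathbb E_{S,i}\sum_v P(X_i=v\mid X_S=X^d_S)\,\ell_h(v;X^d_S,S,i).
$$

Taking $S=\{1,\dots,i-1\}$ instead gives the two quantities compared in [1].

**Three measures of overfitting.** Fix $P$, $n$ and $c>0$. Each supremum below ranges over classes $\mathcal H$ of at most $e^{cm}$ hypotheses, chosen before the data are drawn. Define

$$
\begin{aligned}
G(\rho)&=\sup_{\mathcal H}\ \mathbb E\max_{h\in\mathcal H}\big[R_\rho(h)-\hat R_\rho(h)\big] &&\text{for losses in }[0,1],\\
D_{\rm err}(\rho)&=\sup_{\mathcal H}\ \mathbb E\max_{h\in\mathcal H}\big[\mathbb E_{S,i}\,\mathrm{err}(X_i\mid X_S)-\hat R_\rho(h)\big] &&\text{for Top-1 error},\\
D_{\log}(\rho)&=\sup_{\mathcal H}\ \mathbb E\max_{h\in\mathcal H}\big[\mathbb E_{S,i}\,H(X_i\mid X_S)-\hat R_\rho(h)\big] &&\text{for log loss}.
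\end{aligned}
$$

Here $\mathrm{err}(X\mid C)$ is the smallest probability of error in guessing $X$ from $C$. In the last line, hypotheses output strictly positive distributions. All three functions are suprema of continuous functions of $\rho$, so they are measurable.

**Prediction smoothing.** Smoothing [1, 5] ensures that, in each context, the log loss varies by at most some $\Delta$ over the vocabulary. A model has this range property exactly when $p_h\propto e^{-\Delta\ell_h}$ for a loss $\ell_h\in[0,1]$. The normalizing constant cancels in $R_\rho-\hat R_\rho$. Hence the worst-case log loss gap for such models is $\Delta G(\rho)$.

## 4 Token-Level Bounds for Masked Prediction

### 4.1 A Bound for Every Source

For a set $A\subset[0,1]$ of positive measure, write

$$
\gamma_A=\Big(\frac{c\log V}{2|A|}\Big)^{1/4},\qquad d_A=\Big(\frac{2c\log V}{|A|}\Big)^{1/2}.
$$

**Theorem 1.** *For every $L$, $n$, $c$ and source $P$, if $\rho$ is uniform on $A$, then*

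$$
\mathbb E\,G(\rho)\le\gamma_A,\qquad \mathbb E\,D_{\rm err}(\rho)\le\Big(\frac{2c}{|A|}\Big)^{1/3},\qquad \mathbb E\,D_{\log}(\rho)\le d_A .
$$

The proof is in Appendix A. Suppose that a model knows something about the masked tokens of a training document. As more context is revealed, either it keeps this advantage or the visible tokens come to supply the same information. The first case uses up description length. The second lowers the conditional entropy of a token, which can fall by only $\log V$ in total.

It matters that the model is selected after the rate. If the rate is redrawn uniformly from $[0,1]$ for each query, and one model is scored on the average, the left-to-right column of Table 1 applies. Appendix A also proves this.

### 4.2 Most Mask Rates Admit a Certificate

**Corollary 2.** *Fix $P$, $n$, $K>0$ and $\eta\in(0,1)$. Outside a set of mask rates of measure at most $\eta$, the following holds. For every class of at most $e^K$ hypotheses with losses in $[0,1]$, with probability at least $1-\delta$, every $h$ in the class satisfies*

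$$
R_\rho(h)\le\hat R_\rho(h)+\Big(\frac{K\log V}{2\eta m}\Big)^{1/4}+\sqrt{\frac{2\log(1/\delta)}{n}} .
$$

The description length is still divided by the number of tokens. However, bringing the complexity term down to $\gamma$ now takes $K\log V/(2\eta\gamma^4)$ tokens, compared with $K/(2\gamma^2)$ in [1].

## 5 The Fourth Root Cannot Be Improved

### 5.1 Sources That Overfit at Every Rate

**Theorem 3.** *Fix $V\ge2$, $c>0$ and a closed interval $A\subset(0,1)$ of positive length. For all sufficiently large $L$ and all $n\le e^{\sqrt L}$, each of the following holds for some source on $\mathcal V^L$, simultaneously for all $\rho\in A$:*

1. $G(\rho)\ge\frac1{30}\min\{1,\gamma_A\}$.
2. $D_{\rm err}(\rho)\ge\frac19\min\{1,(c/|A|)^{1/3}\}$.
3. $D_{\log}(\rho)\ge d_A/(1+2d_A/\log V)$.

*Moreover, for every $\beta\in(0,1)$ there are $V_0$ and $\gamma_0>0$ such that, when $V\ge V_0$ and $\gamma_A\le\gamma_0$, part 1 holds with $G(\rho)\ge(1-\beta)\gamma_A$.*

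Taking $A$ close to the whole unit interval proves the optimality claims in Table 1. Because the source is bad at every rate in $A$, no rule for choosing the rate within $A$ helps, even one that knows the source.

Shorter intervals show that the other features of Section 4 are needed. With $|A|=\eta$, the expected gap has the order $\eta^{-1/4}$ of Corollary 2 on a set of measure $\eta$, until it saturates. With $|A|\le c\log V/2$, the gap is constant at any prescribed rate in $(0,1)$, however small $c$ is. Some exceptional rates are therefore unavoidable.

### 5.2 Looking Ahead Is Cheap

We reduce the construction of a source to the design of a single token. A *template* with $T\ge2$ stages is a token $X\in\mathcal V$ together with finite random variables

$$
U_1,U_1',\ U_2,U_2',\ \dots,\ U_T,U_T'.
$$

The primed variables may be omitted. We require each listed variable to have positive conditional mutual information with $X$ given its predecessors. Let $Q$ be the joint law, and let $C_t$ collect the variables of the stages before $t$.

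Our source makes these variables decodable at every position, one stage at a time, as the visible fraction grows. A short message will let a model decode $U_t$ slightly before that becomes possible from the visible tokens alone.

**Proposition 4.** *Let $A\subset(0,1)$ be a closed interval of positive length. Suppose that a template satisfies $I(U_t;X\mid C_t)\le\iota$ for all $t$, and that*

$$
c>\frac{\iota\,|A|}{2(T-1)}. \tag{1}
$$

*For every $\zeta>0$, all sufficiently large $L$ and all $n\le e^{\sqrt L}$, there is a source such that, for all $\rho\in A$,*

$$
\begin{aligned}
G(\rho)&\ge\min_t\ \mathbb E\,\mathrm{TV}\big(Q_{X\mid C_t,U_t},\,Q_{X\mid C_t}\big)-\zeta,\\
D_{\rm err}(\rho)&\ge\min_t\ \big[\mathrm{err}(X\mid C_t)-\mathrm{err}(X\mid C_t,U_t)\big]-\zeta,\\
D_{\log}(\rho)&\ge\min_t\ I(U_t;X\mid C_t)-\zeta .
\end{aligned}
$$

The proof is in Appendix B. The model can gain $\iota$ nats about each masked token while storing only about $\iota|A|/(2T)$ nats per token. The visible tokens supply the rest.

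### 5.3 Where the Exponents Come From

Take $|A|$ close to one. Appendix C makes the following calculations precise.

**Noisy bits.** Let each stage reveal a random binary feature of the token with correlation $\varepsilon$. This creates a gap of about $\varepsilon/2$ and uses about $\varepsilon^2/2$ nats of entropy, leaving room for $T\approx2\log V/\varepsilon^2$ stages. Condition (1) becomes $c\approx\varepsilon^4/(8\log V)$, so the gap is $(c\log V/2)^{1/4}$.

**Noisy bits followed by resets.** A weak signal improves Top-1 error only if the leading candidates are nearly tied. We use $U_t'$ to restore the tie, at the price of revealing an $\varepsilon$ fraction of tokens. This allows order $1/\varepsilon$ stages and gives $c\asymp\varepsilon^3$.

**Whole tokens.** Revealing a $1/T$ fraction of the tokens at each stage gains $\log V/T$ nats at cost $c\approx\log V/(2T^2)$.

## 6 Conclusion

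Token-level compression bounds extend to masked prediction at most mask rates, but their worst-case order changes from a square root to a fourth root. For long documents this loss cannot be avoided by a better concentration inequality or a better choice of rate.

Our lower bounds use synthetic sources and computationally unrestricted hypotheses, so they do not show that transformers overfit natural sequences in this way. They show that a stronger guarantee must use more than description length and vocabulary size. They also take $L$ large with $c$ fixed. We leave open the worst case when the model stores only a few bits per document, and the sharp constant in the fourth-root law for each fixed $V$.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Theorem 1

*Proof sketch.*

- For each context size, represent the advantage of the selected model by an interval of entropy values.
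- Use the chain rule to bound how much each interval overlaps those of larger context sizes.
- Conclude that the intervals are short on average, since they all lie in $[0,\log V]$.

*Proof.* **Step 1: Fixed context sizes.** For $0\le k<L$, a *$k$-query* takes $S$ to be the first $k$ positions of a uniformly random ordering and $i$ to be the next. A query at rate $\rho$ is a $k$-query with probability

$$
b_k(\rho)=\binom{L-1}{k}(1-\rho)^k\rho^{L-1-k}.
$$

Since $\int_0^1b_k=1/L$, the weights $\pi_k=|A|^{-1}\int_Ab_k$ satisfy

$$
\sum_k\pi_k=1,\qquad \pi_k\le\frac1{L|A|}. \tag{2}
$$

The maximum of an average is at most the average of the maxima. It therefore suffices to bound the $\pi$-average of the expected overfitting on $k$-queries, allowing a separate class and a separate data-dependent hypothesis $Y_k$ for each $k$.

**Step 2: Information.** Let $X$ be a uniformly chosen training document, so that $X\sim P$. Independence of the documents gives

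$$
I(Y_k;X)\le\frac1n\sum_dI(Y_k;X^d)\le\frac{H(Y_k)}n\le cL .
$$

Let $H_l$ and $H_l^k$ be the averages of $H(X_i\mid X_S)$ and $H(X_i\mid X_S,Y_k)$ over $l$-queries. Define $e_l$ and $e_l^k$ in the same way using $\mathrm{err}$. All four sequences are nonincreasing in $l$, because deleting a random visible position from an $(l+1)$-query gives an $l$-query. The chain rule along a random ordering gives

$$
\sum_{l=0}^{L-1}(H_l-H_l^k)=I(Y_k;X)\le cL, \tag{3}
$$

and every summand is nonnegative.

Let $v_l^k$ be the expected total variation distance between the laws of $X_i$ given $X_S$ and given $(X_S,Y_k)$, for an $l$-query. The largest probabilities of two distributions differ by at most their distance. Together with Pinsker's and Jensen's inequalities, this gives

$$
0\le e_l-e_l^k\le v_l^k\le\sqrt{(H_l-H_l^k)/2}. \tag{4}
$$

Define the intervals

$$
J_k=[H_k^k,H_k]\subset[0,\log V],\qquad E_k=[e_k^k,e_k]\subset[0,1].
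$$

On $k$-queries, the expected training log loss of $Y_k$ is at least $H_k^k$, and its expected training error is at least $e_k^k$. For a loss in $[0,1]$, its expected gap is at most $v_k^k$. The three measures of overfitting are thus bounded by $|J_k|$, $|E_k|$ and $\sqrt{|J_k|/2}$, respectively.

**Step 3: Overlap of entropy intervals.** For $l\ge k$, monotonicity gives

$$
|J_k\cap J_l|\le(H_l-H_k^k)_+\le H_l-H_l^k .
$$

Put $f=\sum_k\pi_k\mathbf 1_{J_k}$. By (2) and (3),

$$
\int f^2\le2\sum_k\pi_k\sum_{l\ge k}\pi_l|J_k\cap J_l|\le\frac{2c}{|A|}.
$$

Cauchy–Schwarz on $[0,\log V]$ yields $\sum_k\pi_k|J_k|=\int f\le d_A$, which is the bound on $D_{\log}$. Jensen's inequality then gives

$$
\sum_k\pi_k\sqrt{|J_k|/2}\le\sqrt{d_A/2}=\gamma_A,
$$

which is the bound on $G$.

**Step 4: Overlap of error intervals.** Similarly, $|E_k\cap E_l|\le e_l-e_l^k$ for $l\ge k$. By (3) and (4), $\sum_{l\ge k}|E_k\cap E_l|^2\le cL/2$. The function $F=\sum_k\pi_k\mathbf 1_{E_k\times E_k}$ on the unit square therefore satisfies $\int F^2\le c/|A|$.

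Let $\mu=\sum_k\pi_k|E_k|$. The strip $\{|x-y|\le\mu\}$ has area at most $2\mu$ in the unit square. It meets $E_k\times E_k$ in area at least $2\mu|E_k|-\mu^2$. Hence

$$
\mu^2\le\int_{\rm strip}F\le\sqrt{2\mu c/|A|},
$$

so $\mu^3\le2c/|A|$. ∎

**The left-to-right column of Table 1.** Suppose that one hypothesis $Y$ is scored on the average over all steps of a fixed or random ordering. The chain rule bounds the average of $I(Y;X_i\mid X_S)$ by $c$. Step 2 then gives the bounds $\sqrt{c/2}$, $\sqrt{c/2}$ and $c$. This includes redrawing the rate uniformly for each query, since $\int_0^1b_k=1/L$.

### A.2 Proof of Corollary 2

Put $c=K/m$ and $\gamma=(c\log V/(2\eta))^{1/4}$. If the set $\{\rho:G(\rho)>\gamma\}$ had measure greater than $\eta$, it would contradict Theorem 1. At any other rate, the expected maximum gap is at most $\gamma$. Changing one document changes that maximum by at most $2/n$, so McDiarmid's inequality gives the result. ∎

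## Appendix B. Construction of the Sources

*Proof sketch.*

- Draw the template independently at each position, then condition on a hash of each row of auxiliary variables.
- Choose each hash length so that its row becomes decodable at a prescribed visible fraction. Below that fraction, the hash has almost no effect on predictions.
- Store a short additional hash to decode the next row early.
- Stagger the thresholds across blocks, so that the average distance to the next threshold is half the spacing.

### B.1 Two Standard Facts About Hashing

We use the following forms of the results in [21, 22].

**Lemma 5.** *Let $(Z,C)$ be finite random variables and put $\sigma=-\log\Pr(Z\mid C)$. Let $F$ be an independent, uniformly random function from the range of $Z$ to $[M]$. For every real $y$:*

1. *$Z$ can be decoded from $(C,F,F(Z))$ with error probability at most $\Pr(\sigma>y)+e^y/M$.*
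2. *Replacing $F(Z)$ by an independent uniform element of $[M]$ changes the law of $(C,F,F(Z))$ by at most $\Pr(\sigma<y)+\sqrt{Me^{-y}}$ in total variation.*

*Proof.* Condition on $C$. At most $e^y$ values of $Z$ have probability at least $e^{-y}$. The decoder searches among them for a unique value with the observed hash. Each incorrect value matches with probability $1/M$, which proves part 1.

For part 2, the values of probability greater than $e^{-y}$ contribute at most their total mass to the distance. The mass that the remaining values send to a given element of $[M]$ has variance at most $e^{-y}/M$ over $F$. Summing the $M$ standard deviations proves the claim. ∎

### B.2 One Block with Prescribed Thresholds

Write the auxiliary variables of a template in order as $Z_1,\dots,Z_N$, and put $I_j=I(Z_j;X\mid Z_{<j})>0$. Fix $\theta>0$ and thresholds $0<\tau_1\le\dots\le\tau_N$, which may exceed one. Call $\tau\in[0,1]$ *regular* if $|\tau-\tau_j|\ge\theta$ for every $j$. Let $s=s(\tau)$ be the number of thresholds below $\tau$.

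**Lemma 6.** *There are distributions $P_L$ on arrays with columns $(Z_{1,i},\dots,Z_{N,i},X_i)\in\operatorname{supp}Q$, $i\in[L]$, with the following properties. As $L\to\infty$, uniformly over regular $\tau$, for a query $(S,i)$ at mask rate $1-\tau$:*

1. *The law of column $i$ converges to $Q$.*
2. *$\mathbb E\,\mathrm{TV}\big(P_L(X_i\in\cdot\mid X_S),\ Q(X\in\cdot\mid Z_{\le s}=Z_{\le s,i})\big)\to0$.*
3. *If $s<N$, there is a function of the array, called the hint, with at most $2\exp\{L(\tau_{s+1}-\tau+\theta)I_{s+1}\}$ values. Rows $1,\dots,s+1$ can be decoded from the hint and $(S,X_S)$ with error probability tending to zero.*

The hint does not depend on the query.

*Proof.* **The random construction.** Draw the columns independently from $Q$, and write $\mathbf Z_j$ for row $j$. Put

$$
a_j=H(Z_j\mid Z_{<j}),\qquad M_j=\big\lceil e^{L(a_j-\tau_jI_j)}\big\rceil .
$$

Choose independent uniformly random functions $F_j$ from possible values of row $j$ to $[M_j]$, and set $W_j=F_j(\mathbf Z_j)$. For use as hints, also choose independent uniformly random functions $F_{j,r}$ from these rows to $\{0,1\}^r$, for each $r\le L^2$.

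Let $\omega$ consist of all the functions and the values $W_1,\dots,W_N$. We will take $P_L$ to be the law of the array given a suitable value of $\omega$. For now, probabilities also average over $\omega$.

Fix a query with $|S|=k$, where $k/L$ is at least $\theta/2$ from every threshold. Let $s$ be the number of thresholds below $k/L$. The variable

$$
\sigma_j=-\log\Pr(\mathbf Z_j\mid\mathbf Z_{<j},X_S)
$$

is a sum of $L$ independent bounded terms, with mean $La_j-kI_j$. By Hoeffding's inequality, deviations of order $L$ have probability $e^{-\Omega(L)}$. Here and below, the constants depend only on the template, the thresholds and $\theta$.

**Earlier rows are decodable.** For $j\le s$,

$$
\log M_j-\mathbb E\sigma_j\ge L\theta I_j/2 .
$$

Apply Lemma 5(1), with $y$ halfway between these two numbers, successively for $j=1,\dots,s$. It follows that $\mathbf Z_{\le s}$ can be decoded from $(\omega,X_S)$ with error probability $e^{-\Omega(L)}$.

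If $s<N$, the same argument applies to row $s+1$ and the combined hash $(F_{s+1},F_{s+1,r})$. This row can be decoded with the additional value $F_{s+1,r}(\mathbf Z_{s+1})$ whenever

$$
r\log2\ge(L\tau_{s+1}-k+L\theta/2)\,I_{s+1}. \tag{5}
$$

**Later hashes have almost no effect.** For $j>s$, define $\sigma_j$ using $S\cup\{i\}$ in place of $S$. Its mean exceeds $L(a_j-\tau_jI_j)$ by at least $(L\theta/2-1)I_j$.

If $M_j=1$, then $W_j$ is constant. Otherwise $M_j\le2e^{L(a_j-\tau_jI_j)}$, and Lemma 5(2) applies with a margin of order $L$. In either case, up to total variation $e^{-\Omega(L)}$, the value $W_j$ is uniform and independent of $\mathbf Z_{<j}$, $X_{S\cup\{i\}}$ and all the functions.

Make these replacements in the order $j=N,\dots,s+1$. This is valid because $W_{<j}$ is determined by $\mathbf Z_{<j}$ and the functions. The joint law of $(\omega,\mathbf Z_{\le s},X_S,X_i)$ changes by $e^{-\Omega(L)}$. After the replacements, the law of $X_i$ given the other three variables is exactly $Q(\cdot\mid Z_{\le s,i})$. By the triangle inequality, under the original law,

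$$
\mathbb E\,\mathrm{TV}\big(\Pr(X_i\in\cdot\mid\omega,\mathbf Z_{\le s},X_S),\ Q(\cdot\mid Z_{\le s,i})\big)=e^{-\Omega(L)}.
$$

Removing a conditioning variable that can be decoded with error probability $p$ changes a conditional law by at most $2p$ in expected total variation. We may therefore remove $\mathbf Z_{\le s}$, obtaining

$$
\mathbb E\,\mathrm{TV}\big(\Pr(X_i\in\cdot\mid\omega,X_S),\ Q(\cdot\mid Z_{\le s,i})\big)=e^{-\Omega(L)}. \tag{6}
$$

**Fixing one source for all rates.** For each permitted $k$, average the distance in (6) over $k$-queries and take its expectation given $\omega$. Do the same for the decoding error, for each pair $(k,r)$ satisfying (5). This gives $O(L^3)$ nonnegative functions of $\omega$, each with mean $e^{-\Omega(L)}$.

Add to their sum the conditional expected distance between the empirical distribution of the columns and $Q$. By the law of large numbers, the total has mean $o(1)$. Fix a value of $\omega$ for which the total is at most its mean, and let $P_L$ be the corresponding conditional law.

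Part 1 follows because $i$ is uniform. For a query at rate $1-\tau$, we have $\big||S|/L-\tau\big|\le\theta/2$ with probability tending to one, uniformly in $\tau$. Given $|S|=k$, the query is a $k$-query. This proves part 2. For part 3, use the hint $F_{s+1,r}(\mathbf Z_{s+1})$ with

$$
r=\big\lceil L(\tau_{s+1}-\tau+\theta)I_{s+1}/\log2\big\rceil,
$$

which satisfies (5) for all such $k$. ∎

### B.3 Proof of Proposition 4

**Staggered blocks.** Write the visible fractions $\{1-\rho:\rho\in A\}$ as $[a,a+|A|]$, where $a>0$. Put $w=|A|/(T-1)$. By (1), every sufficiently large integer $B$ satisfies

$$
c':=\iota w\Big(\frac12+\frac1B\Big)<c .
$$

Fix such a $B$ and set $\theta=w/(2B)$.

A document consists of a header and $B$ blocks of equal length, all independent. The fewer than $B$ leftover positions hold a fixed token. Block $b\in[B]$ is the token row of an array from Lemma 6, in which the variables of stage $t$ have threshold

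$$
a+w\Big(t-1+\frac bB\Big).
$$

The header identifies the document. It contains a uniform label of $\lceil\log_2(nL)\rceil$ bits, each repeated $\lceil\log^2L\rceil$ times using two vocabulary tokens. Since $n\le e^{\sqrt L}$, its length is $o(L)$. For a target outside the header, the label is unreadable with probability at most $O(\sqrt L)(1-a)^{\log^2L}=o(1)$.

**The length of the hints.** Fix $\rho\in A$ and put $\tau=1-\rho$. The thresholds of all blocks form a grid of spacing $2\theta$. Thus $\tau$ is regular for all but at most one block.

The interval $(\tau,\tau+w]$ contains exactly $B$ grid points, namely the next threshold of each block. Their average distance from $\tau$ is at most $w(B+1)/(2B)$. In a regular block, the first undecoded row is $U_t$ for some stage $t$, and its information is at most $\iota$. By Lemma 6(3), the hints of all regular blocks together take at most $2^Be^{c'L}$ values.

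**The hypothesis class.** A hypothesis is a table that lists $n$ labels and assigns hints to each. There are at most $2nL$ possible labels, so the number of tables is at most

$$
\binom{2nL}{n}\big(2^Be^{c'L}\big)^n\le\big(2eL\cdot2^Be^{c'L}\big)^n\le e^{cm}
$$

for large $L$.

When the target lies in a regular block, the hypothesis reads the label, looks up the hint, and decodes the value of $(C_t,U_t)$ at the target position. If any step fails, it uses a default value in the support of $Q$. This computation uses only the query, the visible tokens and the table.

Generate the training documents together with their hidden arrays. Select a table containing the correct hints for every document whose label is unique. The maximum over the class is at least the value achieved by this table. A given document shares its label with probability at most $1/L$. Therefore, for a random training document and a target in a regular block, the decoded value is correct with probability $1-o(1)$, uniformly over $\rho\in A$.

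**The gap.** In a regular block, use the loss

$$
\ell(v)=\mathbf 1\{Q(v\mid C_t)>Q(v\mid C_t,U_t)\},
$$

evaluated at the decoded values. Elsewhere use zero loss.

By Lemma 6(1), the expected training loss in that block converges to $\mathbb E\sum_vQ(v\mid C_t,U_t)\ell(v)$. By parts 1 and 2 and independence of the blocks, its expected resampled loss converges to $\mathbb E\sum_vQ(v\mid C_t)\ell(v)$. The difference is $\mathbb E\,\mathrm{TV}(Q_{X\mid C_t,U_t},Q_{X\mid C_t})$.

**Top-1 error.** In a regular block, predict a mode of $Q(\cdot\mid C_t,U_t)$. The expected training error converges to $\mathrm{err}(X\mid C_t,U_t)$, while the Bayes error converges to $\mathrm{err}(X\mid C_t)$. Elsewhere use the Bayes predictor of the source, whose expected advantage is zero.

**Log loss.** Predict $Q(\cdot\mid C_t,U_t)$ in regular blocks and the true conditional distribution elsewhere. Mix every prediction with the uniform distribution at a fixed weight $\alpha>0$. This makes the loss bounded and increases it by at most $\log(1/(1-\alpha))$.

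In a regular block, the Bayes loss converges to $H(X\mid C_t)$ by continuity of entropy. The expected advantage there is at least

$$
I(U_t;X\mid C_t)-\log\frac1{1-\alpha}-o(1).
$$

Elsewhere it is at least $-\log(1/(1-\alpha))$.

In all three cases, regular blocks occupy a fraction at least $1-1/B-o(1)$ of the positions. Taking $B$ large, $\alpha$ small and then $L$ large proves the proposition. ∎

## Appendix C. Proof of Theorem 3

For $\varepsilon\in(0,1)$, let $\xi\in\{-1,1\}$ have mean $\varepsilon$, and put

$$
\iota(\varepsilon)=\mathbb E\log(1+\varepsilon\xi)=\log2-H(\xi).
$$

Then $\varepsilon^2/2\le\iota(\varepsilon)\le\varepsilon^2$, and $\iota(\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$. Also,

$$
\operatorname{Var}\log(1+\varepsilon\xi)=(1-\varepsilon^2)\operatorname{artanh}^2\varepsilon\le\varepsilon^2, \tag{7}
$$

where the inequality is $y\le\sinh y$ with $\varepsilon=\tanh y$.

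Each template below achieves a value strictly above the claimed bound, which absorbs the error $\zeta$ in Proposition 4.

### C.1 The Fourth Root

Let $X$ be uniform on $\mathcal V$. Draw independent uniformly random functions $g_t:\mathcal V\to\{-1,1\}$ and independent copies $\xi_t$ of $\xi$. Set

$$
U_t=(g_t,O_t),\qquad O_t=g_t(X)\xi_t,
$$

with no primed variables. Then $I(U_t;X\mid C_t)\le\iota(\varepsilon)$.

Draw $X'$ from $Q(\cdot\mid C_t)$, independently of $(X,U_t)$ given $C_t$, and put $p_t=\Pr(X'=X)$. The test $v\mapsto(1-g_t(v)O_t)/2$ has mean $(1-\varepsilon)/2$ at $X$ and mean $(1-\varepsilon p_t)/2$ at $X'$. Thus

$$
\mathbb E\,\mathrm{TV}\big(Q_{X\mid C_t,U_t},Q_{X\mid C_t}\big)\ge\frac\varepsilon2(1-p_t). \tag{8}
$$

In particular, stage $t$ has positive information whenever $p_t<1$.

To bound $p_t$, compare with the law under which $O_1,\dots,O_{t-1}$ are uniform and independent of $X$ and the functions. Keep the same rule for drawing $X'$ from $C_t$. Under this comparison law, $X'=X$ with probability $1/V$. The likelihood ratio of the true law is

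$$
\Lambda_t=\prod_{j<t}\big(1+\varepsilon g_j(X)O_j\big).
$$

**Every vocabulary.** Choose

$$
\varepsilon=\tfrac12\min\{1,\gamma_A\},\qquad T-1=\Big\lfloor\frac{\log V}{2\varepsilon^2}\Big\rfloor\ge\frac{\log V}{4\varepsilon^2}.
$$

Under the comparison law, $\Lambda_t$ has second moment $(1+\varepsilon^2)^{t-1}\le\sqrt V$. Cauchy–Schwarz gives $p_t\le V^{-1/4}\le2^{-1/4}$. Hence (8) exceeds $\frac1{30}\min\{1,\gamma_A\}$.

Since $c=2\gamma_A^4|A|/\log V$,

$$
\frac{\iota(\varepsilon)|A|}{2(T-1)}\le\frac{2\varepsilon^4|A|}{\log V}\le\frac c{16}.
$$

So (1) holds, and Proposition 4 proves part 1.

**The sharp constant.** Fix $\beta\in(0,1)$ and choose

$$
\varepsilon=(2-\beta)\gamma_A,\qquad u=(\log V)^{2/3},\qquad T=\Big\lfloor\frac{\log V-2u}{\iota(\varepsilon)}\Big\rfloor .
$$

In this paragraph, $o(1)$ refers to $V\to\infty$ and $\gamma_A\to0$. Under the true law, $\log\Lambda_t$ has mean at most $\log V-2u$. By (7), its variance is at most $T\varepsilon^2\le2\log V$. Chebyshev's inequality gives

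$$
p_t\le\Pr(\log\Lambda_t>\log V-u)+\frac{e^{\log V-u}}V\le\frac{2\log V}{u^2}+e^{-u}=o(1).
$$

Therefore (8) is at least $(1-\beta/2-o(1))\gamma_A$. Moreover,

$$
\frac{\iota(\varepsilon)|A|}{2(T-1)}=(1+o(1))\frac{\varepsilon^4|A|}{8\log V}=(1+o(1))\Big(1-\frac\beta2\Big)^4c .
$$

For $V$ large and $\gamma_A$ small, depending only on $\beta$, condition (1) holds and (8) exceeds $(1-\beta)\gamma_A$. This proves the final assertion of the theorem.

### C.2 The Cube Root

Let $X$ be uniform on two vocabulary tokens, identified with $\pm1$. At stage $t$, toss a coin with success probability $\varepsilon$. On success set $U_t=X$, and on failure let $U_t$ be an independent uniform sign. Let $U_t'$ be the outcome of the coin. After the first success, all later variables equal a fixed blank symbol.

With probability $(1-\varepsilon)^{t-1}$ no earlier coin has succeeded, and then $X$ is uniform given $C_t$. Otherwise $C_t$ determines $X$. Both variables of each stage have positive conditional information, and

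$$
I(U_t;X\mid C_t)\le\varepsilon^2,\qquad \mathrm{err}(X\mid C_t)-\mathrm{err}(X\mid C_t,U_t)=\frac\varepsilon2(1-\varepsilon)^{t-1}.
$$

Choose

$$
\varepsilon=\tfrac12\min\{1,(c/|A|)^{1/3}\},\qquad T-1=\Big\lfloor\frac1{2\varepsilon}\Big\rfloor\ge\frac1{4\varepsilon}.
$$

Then $(1-\varepsilon)^{T-1}\ge1/2$, so the advantage at each stage is at least $\varepsilon/4=\frac18\min\{1,(c/|A|)^{1/3}\}$. The right side of (1) is at most $2\varepsilon^3|A|\le c/4$. Proposition 4 proves part 2.

### C.3 The Square Root

Let $X$ be uniform on $\mathcal V$, and choose an independent uniform stage $t_*\in[T]$. Set $U_t=X$ if $t=t_*$, and let $U_t$ be blank otherwise. There are no primed variables. Since $H(X\mid U_{\le t})=(1-t/T)\log V$, every stage has information exactly $\log V/T$.

Put $y=\log V/d_A$ and $T=\lceil y\rceil+1$. Then

$$
T(T-1)>y^2=\frac{|A|\log V}{2c},
$$

which is condition (1). Finally,

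$$
\frac{\log V}{T}>\frac{\log V}{y+2}=\frac{d_A}{1+2d_A/\log V}.
$$

Proposition 4 proves part 3. ∎
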